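# Fair Shares without Waste in Sponsored Search Auctions: Truthful Pareto Improvements on Group Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to treat groups of advertisers fairly is to reserve slots for each group. Such quotas ignore the bids, and they can leave every group worse off than necessary. We show that this waste can be removed entirely, without giving up incentives, when click-through rates are separable with one position curve per keyword. For any number of groups and keywords and any bid-independent quota, we give an auction that, on every valuation profile, is Pareto optimal among the groups and gives each group at least the value of its quota. Values are expected click values, before payments. The auction is truthful in expectation for each advertiser, is individually rational, never pays an advertiser, and uses no prior. Its allocation is computable in polynomial time.

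The existence result extends to any fixed status quo in any downward-closed polyhedral single-parameter environment in which bidders are substitutes. This class is maximal: adding one single-slot keyword to any other such environment can make the guarantee impossible, even with two groups.

## 1 Introduction

An advertising platform may wish to protect small businesses, local firms or other classes of advertisers from being outbid everywhere. Birmpas, Celli, Colini-Baldeschi and Leonardi [2022] model this as fair division among groups of strategic bidders. They ask how to obtain fairness with respect to true valuations, rather than bids. Their $\beta$-Fair GSP mechanism achieves this by dividing the slots among the groups in round robin order, without looking at the bids. In other words, it imposes a quota.

Quotas can be very wasteful. Take $k$ groups and $k$ single-slot keywords, and suppose that each group turns out to value a different keyword. Dividing every keyword equally gives each group about $1/k$ of what all of them could have simultaneously. The natural remedy is to let the groups trade their quotas. But the terms of trade would depend on the bids, and Hurwicz [1972] showed that in classical exchange economies no rule is strategy-proof, efficient, and at least as good for each trader as its endowment.

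The model of Birmpas et al. differs from an exchange economy in one important respect. Fairness is owed to a *group*, whose preferences are multi-dimensional, while bids are placed by *individuals*, who have one private number each and can be charged money. We show that this is enough to escape the impossibility when bidders are substitutes.

**Original contributions.** Our main result (Theorem 2) concerns markets with any number of groups and keywords, advertiser-specific quality factors, and one click-through curve per keyword. For every bid-independent quota, we construct an auction that is truthful in expectation and Pareto optimal among the groups, and that gives every group at least its quota value. These guarantees concern expected values before payments, and they hold on every valuation profile. The auction multiplies the bids of each group by a *boost* computed from the bids, ranks the ads as GSP does, and randomizes only among ties.

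In Section 3 we give a general method for choosing boosts truthfully when bidders are substitutes. One divides the optimal boosted welfare into group *incomes* that are nondecreasing in all boosted bids, and chooses the boosts so that each group receives its income. As a first consequence, maximizing the Nash welfare of the groups is truthfully implementable in these environments. In Section 4 we construct incomes that always cover the quotas, and we compute the resulting allocation exactly in polynomial time. We also carry the guarantees over to no-regret learning with finitely many types and bids, at an arbitrarily small loss.

Section 5 shows that substitutability is the exact boundary among environments to which a keyword may be added. It also shows that Theorem 2 fails if groups have different click-through curves, which Birmpas et al. allow. Our model is therefore narrower than theirs in this respect, and this restriction cannot simply be dropped. Related work and all proofs are in the supplementary material.

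## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the $i$-th unit vector by $\mathbf 1_i$. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. For a vector, $z>0$ means that all coordinates are positive.

**Environments.** There are $n$ bidders, publicly partitioned into nonempty groups $I_1,\dots,I_k$. Bidder $i$ has a private value $v_i>0$ per click. An *environment* is a downward-closed polytope $X\subseteq\mathbb R^n_{\ge0}$ of feasible vectors of expected clicks that contains some $x>0$. The value of group $w$ is $V_w(x,v)=\sum_{i\in I_w}v_ix_i$. We set
$$W(z)=\max_{x\in X}z\cdot x,\qquad D(z)=\arg\max_{x\in X}z\cdot x .$$
Given boosts $\mu\in\mathbb R^k_{>0}$ and bids $b$, the vector of *boosted bids* $\mu\circ b$ has coordinate $\mu_wb_i$ for $i\in I_w$.

**Definition 1.** Bidders are *substitutes* if $W(z\wedge z')+W(z\vee z')\le W(z)+W(z')$ for all $z,z'\ge0$.

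Informally, raising one bid never increases another bidder's clicks in the welfare-maximizing allocation.

**Sponsored search framework.** An *ad market* has a finite set of keywords. Keyword $q$ has $n$ slots with click-through rates $\alpha_{q1}\ge\dots\ge\alpha_{qn}\ge0$, where missing slots have rate zero. Bidder $i$ has a quality factor $\gamma_{qi}\ge0$, known to the platform, and gets $\gamma_{qi}\alpha_{qj}$ clicks from slot $j$. Each slot holds at most one bidder, and each bidder holds at most one slot per keyword. The environment is the convex hull of the resulting vectors of total clicks. Bidders in an ad market are substitutes (Appendix B).

**Mechanisms.** A mechanism maps bids $b>0$ to an allocation $x(b)\in X$ and expected payments $p(b)$. It is *truthful* (in expectation) if bidding $v_i$ maximizes $v_ix_i-p_i$, whatever the other bids are. By Myerson [1981], an allocation rule admits truthful payments if and only if it is *monotone*, that is, $x_i(b)$ is nondecreasing in $b_i$. The payments
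$$p_i(b)=b_ix_i(b)-\int_0^{b_i}x_i(t,b_{-i})\,dt \tag{1}$$
are then truthful and satisfy $0\le p_i(b)\le b_ix_i(b)$. All our mechanisms use (1), so they are individually rational and never pay a bidder.

**Quotas and shares.** A *quota* in an ad market is a possibly random division of the slots among the groups that does not depend on the bids. The *share* $s_w(v)$ is the expected value that group $w$ gets from the best use of its reserved slots. For $r\le|I_w|$, let $a_{qwr}$ be the expected click-through rate of its $r$-th best reserved slot on keyword $q$, counting zero when there is none. Let $y_{qwr}(v)$ be the $r$-th largest of the numbers $\gamma_{qi}v_i$, $i\in I_w$. Then
$$s_w(v)=\sum_q\sum_r a_{qwr}\,y_{qwr}(v). \tag{2}$$
Algorithms receive the quota through the numbers $a_{qwr}$.

The round robin division of $\beta$-Fair GSP is one example. Another is the *equal quota*, which is round robin with a uniformly random cyclic shift of the groups. Its share is at least the group's maximin share, and at least $1/k$ of the group's value for all the slots (Appendix B).

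In a general environment, a *status quo* is a fixed $e\in X$. Its shares are $s_w(v)=V_w(e,v)$.

**Definition 2.** An allocation $x\in X$ is *group Pareto optimal* at $v$ if no $x'\in X$ gives every group at least as much value and some group more. A mechanism *efficiently guarantees* the shares $s$ if, for every $v$, the allocation $x(v)$ is group Pareto optimal and $V_w(x(v),v)\ge s_w(v)$ for all $w$.

Since $X$ is a polytope, $x$ is group Pareto optimal if and only if $x\in D(\mu\circ v)$ for some $\mu>0$ [Isermann, 1974]. The design problem is thus to choose the boosts, and to break ties.

## 3 Truthful Boosted Auctions

Fixed boosts are truthful, but they let a group with large values take everything. A fair rule must reduce the boost of a group as its bids grow. The danger is that a bidder who raises her bid then loses clicks. The following definitions rule this out.

**Definition 3.** An *income rule* is a tuple of continuous functions $\pi_1,\dots,\pi_k:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ that are nondecreasing in every coordinate, are positively homogeneous of degree one, and sum to $W$. For $\varepsilon\in(0,1]$, we write
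$$\pi^\varepsilon_w=(1-\varepsilon)\pi_w+\frac{\varepsilon}{k}W .$$

**Definition 4.** A pair $(\mu,x)$ with $\mu>0$ is *$\varepsilon$-balanced* at $b$ if $x\in D(\mu\circ b)$ and
$$\mu_wV_w(x,b)=\pi_w^\varepsilon(\mu\circ b)\qquad\text{for every } w .$$

Multiplying $\mu$ by a positive scalar preserves this property.

**Lemma 1.** For every income rule, every $\varepsilon\in(0,1]$ and every $b>0$, an $\varepsilon$-balanced pair exists.

**Lemma 2.** Suppose that bidders are substitutes, and fix an income rule and $\varepsilon\in(0,1]$. Let $b'$ be obtained from $b$ by strictly raising the bid of $i$. If $(\mu,x)$ and $(\mu',x')$ are $\varepsilon$-balanced at $b$ and $b'$, respectively, then $x'_i\ge x_i$.

Thus every selection of balanced allocations is monotone. The simplest incomes are fixed fractions of $W$, and they give a familiar rule.

**Corollary 1.** Suppose that bidders are substitutes, and fix weights $B_1,\dots,B_k>0$. Every rule that maximizes the Nash welfare $\prod_wV_w(x,b)^{B_w}$ over $X$ is truthful with payments (1). In an ad market with one slot per keyword and equal weights, the rule is also envy-free: no group prefers another group's lottery over slots to its own.

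With several slots per keyword, Nash welfare does not respect quotas. Take four slots of rate one, unit quality factors, and two groups with values $(3,1)$ and $(1,1,1)$. The equal quota gives the first group value $4$. Unweighted Nash welfare gives it only $3$.

## 4 Efficiency and Fair Shares

We need incomes with $\pi_w\ge s_w$. An obvious candidate gives each group its share plus an equal part of the surplus $W-\sum_us_u$, as in Nash bargaining. This is not an income rule. When a losing bidder who is entitled to a slot raises her bid, the surplus falls, and so do the incomes of the other groups.

Instead, we withdraw the entitlements from the market one at a time, and credit each with the welfare that its withdrawal destroys.

**Lemma 3.** Let $X\subseteq\mathbb R^n_{\ge0}$ be a downward-closed polytope in which bidders are substitutes, and let $e\in X$. For $0\le i\le n$, define
$$X^i=\Big\{x\ge0:\ x+\sum_{l\le i}e_l\mathbf 1_l\in X\Big\},\qquad W^i(z)=\max_{x\in X^i}z\cdot x .$$
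Then $W^{i-1}-W^i$ is nondecreasing in every coordinate and is at least $z_ie_i$. Consequently,
$$\pi_w=\sum_{i\in I_w}\big(W^{i-1}-W^i\big)+\frac1kW^n$$
is an income rule with $\pi_w(z)\ge V_w(e,z)$.

Letting $\varepsilon$ tend to zero gives the following.

**Theorem 1.** In every environment in which bidders are substitutes, for every partition into groups and every status quo, some truthful mechanism with payments (1) efficiently guarantees the status quo shares.

Quota shares are more demanding, because a group may rearrange its members within its slots. We handle them by applying Lemma 3, keyword by keyword, to the ranks within each group.

**Theorem 2.** In every ad market, for every partition into groups and every quota, some truthful mechanism with payments (1) efficiently guarantees the shares (2). It computes boosts $\mu>0$, ranks the bidders on each keyword by $\mu_w\gamma_{qi}b_i$, and randomizes only among ties. On rational inputs, its allocation can be computed exactly in time polynomial in the input size.

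For the quota of $\beta$-Fair GSP, each group therefore gets at least the value it would get from that mechanism under any bids, and hence at any equilibrium.

The payments require one further evaluation of the allocation rule per bidder. Following Archer et al. [2004], one can charge $b_i\big(x_i(b)-x_i(t,b_{-i})\big)$ with $t$ uniform in $(0,b_i)$. This charge has expectation (1).

The algorithm does not assume a constant number of groups. It rests on the fact that incorrect boosts reveal a hyperplane separating them from the correct ones.

**Lemma 4.** Suppose that bidders are substitutes. Let $(\mu^*,x^*)$ be $\varepsilon$-balanced at $b$, with $W(\mu^*\circ b)=1$. For any $\mu>0$ and $x\in D(\mu\circ b)$, put
$$g_w=V_w(x,b)-\frac{\pi^\varepsilon_w(\mu\circ b)}{\mu_w},\qquad R=\frac{\max_w\mu^*_w/\mu_w}{\min_w\mu^*_w/\mu_w}.$$
Then $g\cdot\mu=0$ and $g\cdot\mu^*\le-(\varepsilon/k)^2(R-1-\ln R)$. In particular, $\varepsilon$-balanced boosts are unique up to scaling.

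**Regret and equilibria.** Suppose that each bidder has finite sets of positive types and bids, and that every type is an available bid. A *Bayesian coarse correlated equilibrium* is a joint distribution of types and bids, consistent with the prior, under which no type of any bidder gains by switching to a fixed bid. In repeated play, we measure external regret separately for each type, as Birmpas et al. do. Utilities are averaged over the mechanism's randomness.

**Corollary 2.** In this setting, fix an ad market, a quota and $\delta\in(0,1)$. There is a mechanism with payments (1) such that, for every prior, every Bayesian coarse correlated equilibrium is supported on truthful bids. Under truthful bids, every group gets at least $1-\delta$ times its value in Theorem 2. If all bidders have sublinear regret, then all bids are truthful in all but $o(T)$ of the first $T$ rounds.

## 5 The Role of Substitutes

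Adding a keyword to an environment means taking its Minkowski sum with the click polytope of that keyword. New bidders get no clicks from the original environment. This operation adds the two welfare functions, so it preserves substitutability.

**Theorem 3.** Let $X$ be any environment in which bidders are not substitutes. One can add a single-slot keyword and at most one bidder, and choose two groups and a status quo, so that no truthful mechanism efficiently guarantees the status quo shares. This holds whatever payments are allowed.

By Theorems 1 and 3, bidders in $X$ are substitutes if and only if the guarantee is attainable for all groups and all status quo allocations in every one-keyword extension of $X$.

For group-specific click-through curves, no extension is needed.

**Proposition 1.** If groups may have different click-through curves, there is an instance with one keyword, three slots, two groups of two bidders and a deterministic quota in which no truthful mechanism efficiently guarantees the quota shares.

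## 6 Discussion and Future Works

With separable click-through rates, a platform can honor the value of any quota while leaving no gains from trade between groups, and advertisers can still bid truthfully. The guarantees concern the total value of a group. An individual member may get fewer clicks than under the quota, and we do not address collusion or fairness in utilities net of payments.

Two questions remain. The first is whether a deterministic truthful auction can be group Pareto optimal and guarantee each share up to one slot. The second is how much efficiency can be retained, with exact shares, when bidders are only approximately substitutes.

## References

- A. Archer, C. Papadimitriou, K. Talwar, É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics*, 2004.
- K. Arrow, H. Block, L. Hurwicz. On the stability of the competitive equilibrium, II. *Econometrica*, 1959.
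- S. Athey, D. Coey, J. Levin. Set-asides and subsidies in auctions. *AEJ: Microeconomics*, 2013.
- E. Baldwin, P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, 2019.
- S. Barman, G. Ghalme, S. Jain, P. Kulkarni, S. Narang. Fair division of indivisible goods among strategic agents. arXiv:1901.09427, 2019.
- G. Birmpas, A. Celli, R. Colini-Baldeschi, S. Leonardi. Fair equilibria in sponsored search auctions: the advertisers' perspective. *IJCAI*, 2022.
- B. Codenotti, S. Pemmaraju, K. Varadarajan. On the polynomial time computation of equilibria for certain exchange economies. *SODA*, 2005.
- R. Cole, V. Gkatzelis, G. Goel. Mechanism design for fair division. *EC*, 2013.
- V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka, C. Wilkens. Pacing equilibrium in first price auction markets. *Management Science*, 2022.
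- F. Echenique, A. Miralles, J. Zhang. Constrained pseudo-market equilibrium. *American Economic Review*, 2021.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- E. Eisenberg, D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*, 1959.
- A. Fallah, M. Jordan, A. Ulichney. Fair allocation in dynamic mechanism design. arXiv:2406.00147, 2024.
- J. Garg, Y. Tao, L. Végh. Approximating competitive equilibrium by Nash welfare. *SODA*, 2025.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- F. Gul, E. Stacchetti. Walrasian equilibrium with gross substitutes. *Journal of Economic Theory*, 1999.
- L. Hurwicz. On informationally decentralized systems. In *Decision and Organization*, 1972.
- H. Isermann. Proper efficiency and the linear vector maximum problem. *Operations Research*, 1974.
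- F. Jia, M. Zhang, J. Liu, B. Khoussainov. Balancing efficiency with equality: auction design with group fairness concerns. arXiv:2408.04545, 2024.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica*, 1960.
- M. Pai, R. Vohra. Auction design with fairness concerns: subsidies vs. set-asides. CMS-EMS Discussion Paper 1548, 2012.
- L. Shapley. Utility comparison and the theory of games. In *La Décision*, 1969.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- H. Varian. Equity, envy, and efficiency. *Journal of Economic Theory*, 1974.

---

# Supplementary Material

## A Related Works

The group model, and the choice to measure fairness in values, come from Birmpas et al. [2022]. Their mechanisms are not truthful, need not be Pareto optimal, and may run a deficit. Barman et al. [2019] give truthful auctions with fairness guarantees for individual single-parameter agents. Jia et al. [2024] study truthful auctions under a constraint on disparities between groups. Without money, Cole et al. [2013] truthfully give each agent a $1/e$ fraction of its value in the Nash welfare solution. Corollary 1 attains that solution exactly, using payments and assuming that group members act individually.

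The closest economic question is whether subsidies are better than set-asides. Athey et al. [2013] study it empirically. Pai and Vohra [2012] and Fallah et al. [2024] derive subsidies as optimal Bayesian mechanisms when groups must win sufficiently often on average over a prior. To our knowledge, Theorem 2 is the first prior-free result in which a truthful and Pareto optimal auction dominates an arbitrary slot quota for every group on every profile.

Several of our tools have classical origins:

- Choosing welfare weights so that no transfers are needed is the method of Negishi [1960] and Shapley [1969].
- Fixed income fractions give the program of Eisenberg and Gale [1959], which also underlies first-price pacing [Conitzer et al., 2022]. Garg et al. [2025] study a related substitutes property of that program.
- Mixing endowment incomes with equal incomes appears in Echenique et al. [2021].
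- Lemma 3 uses the preservation of submodularity under partial minimization [Topkis, 1978].
- Lemma 4 is a quantitative analogue of the separation inequality of Arrow et al. [1959]. Codenotti et al. [2005] used that inequality to compute market equilibria by the ellipsoid method.
- Theorem 3 is a maximal-domain result in the style of Gul and Stacchetti [1999]. Detecting complements through edge directions follows Baldwin and Klemperer [2019].

## B Standard Facts

**Bidders in ad markets are substitutes.** Let $A_q(y)=\sum_j\alpha_{qj}y_{(j)}$, where $y_{(j)}$ is the $j$-th largest coordinate of $y\ge0$. Then
$$W(z)=\sum_qA_q\big((\gamma_{qi}z_i)_i\big),\qquad A_q(y)=\int_0^\infty f_q\big(|\{i:y_i>t\}|\big)\,dt,$$
where $f_q(r)=\alpha_{q1}+\dots+\alpha_{qr}$. Since $f_q$ is concave, the set function $S\mapsto f_q(|S|)$ is submodular. Hence $A_q$ and $W$ are submodular.

Let $P_q$ be the click polytope of keyword $q$ with unit quality factors. It is the polymatroid with rank function $f_q(|S|)$, and its welfare function is $A_q$.

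**The equal quota.** Fix a keyword and a group. Let $F(r)$ be the sum of the group's $r$ largest numbers $\gamma_{qi}v_i$, padded with zeros, and set $\alpha_{q,n+1}=0$. A bundle that contains $m_t$ of the first $t$ slots has value $\sum_t(\alpha_{qt}-\alpha_{q,t+1})F(m_t)$.

The function $F$ is concave, and round robin makes the $k$ counts as equal as possible for every $t$. It therefore maximizes the average bundle value over all partitions into $k$ bundles. This average, summed over keywords, is the equal-quota share. Both claims in Section 2 follow.

## C Omitted Proofs

We begin with the comparison through which substitutability enters Lemmas 2 and 4.

**Lemma 5.** Suppose that bidders are substitutes. Let $0<z'\le z$ and $S=\{j:z'_j=z_j\}$. For all $x\in D(z)$ and $x'\in D(z')$,
$$\sum_{j\in S}z_jx'_j\ge\sum_{j\in S}z_jx_j .$$

*Proof.* Choose $t>0$ such that $(1+t)z'_j<z_j$ for all $j\notin S$. Evaluating the meet at $x'$ and the join at $x$ gives
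$$W\big((1+t)z'\wedge z\big)\ge(1+t)W(z')-t\sum_{j\in S}z_jx'_j,$$
$$W\big((1+t)z'\vee z\big)\ge W(z)+t\sum_{j\in S}z_jx_j .$$
By submodularity, the left sides sum to at most $(1+t)W(z')+W(z)$. ∎

### Proof of Lemma 1

Let $\Delta=\{B\in\mathbb R^k:\sum_wB_w=1,\ B_w\ge\varepsilon/k\}$. For $B\in\Delta$, maximize $\prod_wV_w(x,b)^{B_w}$ over $X$. The optimal vector of group values $V(B)$ is positive, and it is unique by strict concavity of the logarithm. By the maximum theorem, it is continuous in $B$.

Put $\mu_w(B)=B_w/V_w(B)$. The first-order condition says that any maximizer $x$ lies in $D(\mu(B)\circ b)$. Hence $W(\mu(B)\circ b)=\sum_wB_w=1$, and $B\mapsto\pi^\varepsilon(\mu(B)\circ b)$ is a continuous map from $\Delta$ to itself. By Brouwer's theorem it has a fixed point. There, $\mu_wV_w(x,b)=B_w=\pi^\varepsilon_w(\mu\circ b)$ for all $w$. ∎

### Proof of Lemma 2

Let $i\in I_w$, $z=\mu\circ b$ and $z'=\mu'\circ b'$. Rescale $\mu'$ so that $\max_jz'_j/z_j=1$. Then $z'\le z$, and $S=\{j:z'_j=z_j\}$ is nonempty.

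The ratio $z'_j/z_j$ is constant within each group other than $w$. Within group $w$, it is strictly larger for $i$ than for anyone else. Hence $S$ is the union of a family $U$ of whole groups other than $w$, possibly together with $i$. For each $u\in U$,
$$\sum_{j\in I_u}z_jx'_j=\pi^\varepsilon_u(z')\le\pi^\varepsilon_u(z)=\sum_{j\in I_u}z_jx_j. \tag{3}$$
If $i\in S$, then Lemma 5 and (3) give $z_ix'_i\ge z_ix_i$, as required.

Suppose that $i\notin S$. Then $U$ is nonempty, and Lemma 5 forces equality in (3). Both $\pi_u$ and $W$ are nondecreasing and $\varepsilon>0$, so $W(z')=W(z)$. Therefore $z\cdot x'\le W(z)=z'\cdot x'$, which forces $x'_j=0$ for all $j\notin S$. In particular, $V_w(x',b')=0$. This contradicts $\mu'_wV_w(x',b')\ge\varepsilon W(z')/k>0$. ∎

### Proof of Corollary 1

Normalize the weights to sum to one, and take $0<\varepsilon<k\min_wB_w$. Then $\pi_w=\frac{B_w-\varepsilon/k}{1-\varepsilon}W$ is an income rule with $\pi_w^\varepsilon=B_wW$. By the first-order condition in the proof of Lemma 1, every Nash welfare maximizer belongs to an $\varepsilon$-balanced pair. Lemma 2 gives monotonicity.

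With one slot per keyword, group $w$ has a linear utility for fractions of slots, with coefficients $\alpha_{q1}\max_{i\in I_w}\gamma_{qi}v_i$. For linear utilities, a Nash welfare maximizer with equal weights is a competitive equilibrium from equal incomes, and is thus envy-free [Eisenberg and Gale, 1959; Varian, 1974]. ∎

### Proof of Lemma 3

Since $X$ is downward closed, $e_i\mathbf 1_i\in X^{i-1}$. Linear programming duality, applied to the constraint $x_i\ge e_i$, gives
$$W^i(z)=\max_{x\in X^{i-1},\,x_i\ge e_i}\big(z\cdot x-z_ie_i\big)=\min_{t\ge z_i}\big[W^{i-1}(t,z_{-i})-te_i\big]. \tag{4}$$

We first show by induction that each $W^i$ is submodular. This holds for $W^0=W$. Let $t$ and $t'$ attain the minimum in (4) at $z$ and $z'$. Then $t\wedge t'$ is feasible at $z\wedge z'$, and $t\vee t'$ is feasible at $z\vee z'$. Submodularity of $W^{i-1}$ now gives that of $W^i$.

Write $\rho=W^{i-1}-W^i$. By (4),
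$$\rho(z)=\max_{t\ge z_i}\big[W^{i-1}(z)-W^{i-1}(t,z_{-i})+te_i\big]. \tag{5}$$
Taking $t=z_i$ shows that $\rho(z)\ge z_ie_i$. For fixed $t\ge z_i$, the bracket is nondecreasing in $z_{-i}$ by submodularity. Hence so is $\rho$.

Finally, let $z'$ be obtained by raising $z_i$ to $z'_i$, and let $t$ attain the maximum in (5) at $z$. If $t\ge z'_i$, then $t$ is feasible at $z'$, and $W^{i-1}(z')\ge W^{i-1}(z)$ gives $\rho(z')\ge\rho(z)$. If $t<z'_i$, then
$$\rho(z)\le te_i\le z'_ie_i\le\rho(z').$$

All the $W^i$ are continuous, homogeneous, nonnegative and nondecreasing. The incomes telescope to $W$, so they form an income rule with the stated bound. ∎

### Proof of Theorem 1

Use the income rule of Lemma 3. If $(\mu,x)$ is $\varepsilon$-balanced at $b$, then
$$V_w(x,b)=\frac{\pi^\varepsilon_w(\mu\circ b)}{\mu_w}\ge(1-\varepsilon)\frac{s_w(\mu\circ b)}{\mu_w}=(1-\varepsilon)s_w(b). \tag{6}$$
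For every $b$ and every integer $m\ge1$, choose a $(1/m)$-balanced pair $(\mu^m(b),x^m(b))$. Fix a free ultrafilter on the positive integers, the same for all $b$, and let $x(b)$ be the limit of $x^m(b)$ along it.

Each rule $x^m$ is monotone by Lemma 2, so $x$ is monotone. By (6), it gives every group its share. Since $X$ has finitely many faces, $D(\mu^m(b)\circ b)$ is the same face for all $m$ in some set of the ultrafilter. This face is closed, so it contains $x(b)$. Hence $x(b)$ is group Pareto optimal. ∎

### Proof of Lemma 4

For boosts $\nu>0$, an allocation $\hat x\in D(\nu\circ b)$ and $U\subseteq[k]$, let
$$\Phi_U(\nu,\hat x)=\sum_{w\in U}\big[\nu_wV_w(\hat x,b)-\pi^\varepsilon_w(\nu\circ b)\big].$$
We always have $\Phi_{[k]}=0$. This gives $g\cdot\mu=0$.

Put $r_w=\mu^*_w/\mu_w$, and let $r^-$ and $r^+$ be the smallest and largest of these ratios. Take $\tau\in(r^-,r^+)$ different from every $r_w$. Let $U=\{w:r_w>\tau\}$, $\eta=\tau\mu\vee\mu^*$ and $\hat x\in D(\eta\circ b)$. The vector $\eta$ agrees with $\mu^*$ exactly on $U$, and with $\tau\mu$ exactly on the complement $\bar U$. Lemma 5 and the monotonicity of incomes give
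$$0=\Phi_U(\mu^*,x^*)\ge\Phi_U(\eta,\hat x)+\frac\varepsilon k\big(W(\eta\circ b)-1\big),$$
$$\tau\,\Phi_{\bar U}(\mu,x)\ge\Phi_{\bar U}(\eta,\hat x).$$
Adding them yields $\tau\,\Phi_{\bar U}(\mu,x)\ge\frac\varepsilon k\big(W(\eta\circ b)-1\big)$.

Let $w$ satisfy $r_w=r^-$. Evaluating $\eta\circ b$ at $x^*$ and using $\mu^*_wV_w(x^*,b)\ge\varepsilon/k$, we get
$$W(\eta\circ b)-1\ge(\eta_w-\mu^*_w)V_w(x^*,b)\ge\Big(\frac{\tau}{r^-}-1\Big)\frac\varepsilon k .$$
Hence $\Phi_U(\mu,x)=-\Phi_{\bar U}(\mu,x)\le-(\varepsilon/k)^2(1/r^--1/\tau)$. Since $\Phi_{[k]}=0$,
$$g\cdot\mu^*=\sum_wr_w\Phi_{\{w\}}(\mu,x)=\int_{r^-}^{r^+}\Phi_{\{w:\,r_w>\tau\}}(\mu,x)\,d\tau\le-\Big(\frac\varepsilon k\Big)^2(R-1-\ln R).$$
If $(\mu,x)$ is itself balanced, then $g=0$, and so $R=1$. ∎

### Proof of Theorem 2

**Step 1: the incomes.** For each keyword $q$, introduce $n$ *virtual bidders* $(w,r)$ with $r\le|I_w|$, where $(w,r)$ belongs to group $w$. List them in an order that does not depend on the bids. The vector $a_q=(a_{qwr})_{w,r}$ lies in $P_q$: draw the quota, and give $(w,r)$ the $r$-th best slot of group $w$.

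Let $(\pi_{qw})_w$ be the income rule of Lemma 3 for $P_q$ and $a_q$. With $y_q(z)=(y_{qwr}(z))_{w,r}$, define
$$\pi_w(z)=\sum_q\pi_{qw}\big(y_q(z)\big).$$
The map $y_q$ is continuous, nondecreasing and homogeneous. Its output is a permutation of $(\gamma_{qi}z_i)_i$, and $A_q$ is symmetric. Hence $\pi$ is an income rule for the ad market. By Lemma 3 and (2), $\pi_w\ge s_w$. Since $s_w(\mu\circ b)=\mu_ws_w(b)$, inequality (6) holds.

Fix $b$. It suffices to find $\varepsilon$-balanced allocations $x^\varepsilon(b)$, for all sufficiently small $\varepsilon>0$, that converge as $\varepsilon\to0$ to a lottery over rankings by some positive boosts. The limit rule is then monotone by Lemma 2, respects the shares by (6), and is group Pareto optimal. In what follows, "polynomial" refers to the input size.

**Step 2: a linear description.** On each keyword, identify $(w,r)$ with the member of $I_w$ who has the $r$-th largest $\gamma_{qi}b_i$, breaking ties by index. Her *score* is $\mu_wy_{qwr}(b)$. The *pattern* of a vector $\mu>0$ records the weak order of the scores on every keyword. A vector $\mu\ge0$ is *compatible* with a pattern if it satisfies the pattern's equalities and weakly satisfies its inequalities.

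Apply the construction of Lemma 3 to $P_q$. The resulting polytopes $P_q^i$ are contractions of a polymatroid by a feasible vector, so they are polymatroids. A nonnegative linear function is maximized over a polymatroid by the greedy vertex, which depends only on the order of the coefficients [Edmonds, 1970]. These vertices can be found by linear programs of polynomial size, because $P_q$ is a linear image of the doubly substochastic matrices. Consequently, on the boosts compatible with a pattern $c$, the functions $\pi_w(\mu\circ b)$ and $W(\mu\circ b)$ are linear in $\mu$. Their coefficients have polynomial size, uniformly in $c$, and are computable in polynomial time.

A class $C$ of tied bidders on keyword $q$ occupies a block $J_C$ of $|C|$ consecutive slots. For each class with positive score, introduce variables $\phi_{qij}\ge0$ for $i\in C$ and $j\in J_C$. Let $L_c(\varepsilon)$ be the following linear system in $(\mu,\phi)$:

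1. The vector $\mu\ge0$ is compatible with $c$, and $W(\mu\circ b)=1$.
2. Every row and column of $(\phi_{qij})_{i\in C,\,j\in J_C}$ sums to the common score of $C$.
3. For every $w$, $\ \sum_q\sum_{i\in I_w}\sum_j\alpha_{qj}\phi_{qij}=\pi^\varepsilon_w(\mu\circ b)$.

Every solution has $\mu>0$, because the right side of condition 3 is at least $\varepsilon/k$. Dividing each block of $\phi$ by its score gives a doubly stochastic matrix. By Birkhoff's theorem, this is a lottery that breaks the ties. Bidders with score zero have $\gamma_{qi}=0$ and are placed last. By condition 3, the resulting pair is $\varepsilon$-balanced.

Conversely, let $(\mu,x)$ be $\varepsilon$-balanced with $W(\mu\circ b)=1$, and let $c$ be the pattern of $\mu$. The allocation $x$ is a mixture of assignments that are optimal on every keyword. Completing an optimal assignment to a permutation changes no clicks. Sorting it by score changes none either, since two bidders in the wrong order must hold slots of equal rate. Thus $x$ arises from a lottery over ties, and $L_c(\varepsilon)$ has a solution with this $\mu$.

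**Step 3: computing balanced boosts.** Let $\varepsilon$ be a rational number of polynomial size, and let $\mu^*$ be the balanced boosts normalized by $W(\mu^*\circ b)=1$. They are unique by Lemma 4, so they are part of a basic solution of some $L_c(\varepsilon)$. Hence we can compute an integer $N=2^{\mathrm{poly}}$ that bounds the numerators and denominators of all $\mu^*_w$ and all $\mu^*_w/\mu^*_1$.

Run the central-cut ellipsoid method from a ball containing the box $H=[1/(2N),2N]^k$. At a center $\mu\notin H$, cut with a violated side of $H$. At a center $\mu\in H$, round each $\mu_w/\mu_1$ to the nearest fraction with denominator at most $N$, using continued fractions. If the rounded vector is positive, normalize it and use Step 2 to test whether it is balanced. If it is, stop. Otherwise, compute the vector $g$ of Lemma 4 at $\mu$, and cut with the halfspace $\{\nu:g\cdot\nu\le0\}$, whose boundary contains $\mu$.

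Let $\kappa=1/(4N^3)$. If $R<1+\kappa$, then each $\mu_w/\mu_1$ is within $1/(4N^2)$ of $\mu^*_w/\mu^*_1$, and the rounding succeeds. So whenever we cut with $g$, Lemma 4 gives
$$g\cdot\mu^*\le-(\varepsilon/k)^2\kappa^2/6 .$$
On $H$ we also have $\|g\|\le2^{\mathrm{poly}}$. Every cut therefore retains a fixed ball of radius $2^{-\mathrm{poly}}$ around $\mu^*$.

In polynomially many steps, using polynomial precision, the ellipsoid method reduces the volume below that of this ball [Grötschel et al., 1988, Theorem 3.2.1]. So the algorithm must stop before then, with $\mu^*$.

**Step 4: the limit.** Put each $L_c(\varepsilon)$ in standard form. The entries of its augmented matrix are affine in $\varepsilon$. Its minors are thus polynomials in $\varepsilon$ whose degrees and coefficient sizes are polynomially bounded, uniformly in $c$. By Cauchy's root bound, we can compute $\varepsilon_0=2^{-\mathrm{poly}}$ such that every minor either vanishes identically or has no root in $(0,\varepsilon_0]$.

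Use Step 3 to compute the balanced boosts $\mu^*$ for $\varepsilon_0$. Let $c$ be their pattern, and find a feasible basis of $L_c(\varepsilon_0)$. No minor changes sign on $(0,\varepsilon_0]$. Hence redundant equations stay redundant and, by Cramer's rule, the same basis is feasible throughout this interval. This defines the allocations $x^\varepsilon(b)$.

The entries of the corresponding doubly stochastic matrices are rational functions of $\varepsilon$ with values in $[0,1]$, so they converge as $\varepsilon\to0$. We compute their numerators and denominators by interpolation, and read off the limits from the lowest-order terms. The limit matrices are doubly stochastic on the blocks of $c$. They therefore describe a lottery over rankings by the boosts $\mu^*$, as Step 1 requires.

For inputs that are not rational, the same construction defines the rule. A suitable $\varepsilon_0$ exists because there are only finitely many minors. ∎

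### Proof of Corollary 2

Let $x$ be the rule of Theorem 2, and fix $\bar x\in X$ with $\bar x>0$. Define
$$x^\delta_i(b)=(1-\delta)x_i(b)+\delta\,\bar x_i\,\frac{b_i}{1+b_i}.$$
This allocation lies in $X$, and it gives every group at least $1-\delta$ times its value under $x$. Moreover, $x^\delta_i$ is strictly increasing in $b_i$. With payments (1), the loss from bidding $b_i\ne v_i$ is
$$\int_{b_i}^{v_i}\big(x^\delta_i(t,b_{-i})-x^\delta_i(b_i,b_{-i})\big)\,dt>0 .$$
Since there are finitely many types and bids, this loss is at least some $\zeta>0$.

A type that misreports with positive probability thus gains by switching to its true value, which proves the claim about equilibria. In repeated play, the number of rounds in which a type misreports is at most its regret divided by $\zeta$. ∎

### Proof of Theorem 3

**An edge with two complementary bidders.** We first find $z^*>0$ such that $D(z^*)$ is an edge $[Q,P]$ of $X$, and $d=P-Q$ has two positive coordinates.

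Since $W$ is not submodular, it violates submodularity in some two coordinates $j\ne j'$ [Topkis, 1978]. That is, for some $z\ge0$ and $s,t>0$,
$$W(z+s\mathbf 1_j+t\mathbf 1_{j'})-W(z+t\mathbf 1_{j'})>W(z+s\mathbf 1_j)-W(z).$$
By continuity, this holds on an open set of positive vectors $z$. Outside the finitely many hyperplanes on which two vertices tie, the maximizer $\hat x(y)$ is unique and equals $\nabla W(y)$. Integrating along coordinate $j$, we obtain a set of positive measure of vectors $y>0$ with $\hat x_j(y+t\mathbf 1_{j'})>\hat x_j(y)$.

The vectors whose set of maximizers has dimension at least two lie in finitely many subspaces of codimension two. We can therefore choose such a $y$ for which the segment from $y$ to $y+t\mathbf 1_{j'}$ avoids these subspaces and has its endpoints off the hyperplanes. Along this segment the maximizing vertex changes finitely often. Each change crosses an edge and strictly increases coordinate $j'$. One of them also increases coordinate $j$, and this gives the required edge.

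**The groups.** Put $c_l=z^*_ld_l$. Then $\sum_lc_l=0$ and $c_j,c_{j'}>0$. Let $i$ and $i'$ be the bidders with the two most negative $c_l$. If only one $c_l$ is negative, let $i'$ be a new bidder, with $z^*_{i'}=1$ and $d_{i'}=0$.

We split the remaining bidders into sets $M$ and $M'$ whose sums $c(M)$ and $c(M')$ are both positive. Put $j$ in $M$, and put the other remaining bidders with $c_l\ge0$ in $M'$. Then insert each remaining bidder $l$ with $c_l<0$ into the set with the larger sum. Just before this insertion, the two sums total at least $|c_i|+|c_{i'}|+|c_l|\ge3|c_l|$, so both stay positive. The groups are $I_1=M\cup\{i\}$ and $I_2=M'\cup\{i'\}$.

**The instance.** There is a neighborhood of $z^*$ on which $D(z)\subseteq[Q,P]$. Choose $\lambda>1$ close to one, and then a small $\delta$ with
$$0<\delta<(1-1/\lambda)\min\{c(M),c(M')\}.$$
Let $u=z^*+(\delta/d_j)\mathbf 1_j$, so that $u\cdot d=\delta$. Consider the three vectors obtained from $u$ by dividing by $\lambda$ the coordinates in $M$, in $M'$, or in both. We choose $\lambda$ and $\delta$ so that all three lie in the neighborhood. Each has a negative inner product with $d$, so each has $Q$ as its unique maximizer in $X$.

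Fix $K>\lambda W(u)$. Add a slot of rate one, with quality factors $2K/u_i$ for $i$, $2K/u_{i'}$ for $i'$, and zero for everyone else. The status quo is $P$, together with half of the new slot for each of $i$ and $i'$. Consider three valuation profiles, obtained from $u$ by multiplying some values by $\lambda$: that of $i'$ in $v^1$, that of $i$ in $v^2$, and both in $v^3$.

**The contradiction.** Suppose that a truthful mechanism efficiently guarantees the shares. At each of the three profiles, its allocation maximizes $z=\mu\circ v$ for some $\mu>0$, separately in $X$ and on the new keyword.

If $z_i/u_i\ne z_{i'}/u_{i'}$, one group gets none of the new slot. Its value is then at most $\lambda W(u)<K$, which is below its share. So we may normalize $z_i=u_i$ and $z_{i'}=u_{i'}$. Then $z$ is one of the three vectors above, and the allocation in $X$ is $Q$.

Let $\theta_m$ be the probability that $i$ gets the new slot at $v^m$. Bidder $i'$ gets it otherwise. Monotonicity for $i$ gives $\theta_1\le\theta_3$, and monotonicity for $i'$ gives $\theta_3\le\theta_2$. The share of group 1 at $v^1$ and the share of group 2 at $v^2$ require
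$$(2\theta_1-1)K\ge\sum_{l\in I_1}u_ld_l,\qquad(1-2\theta_2)K\ge\sum_{l\in I_2}u_ld_l .$$
Adding them gives $2K(\theta_1-\theta_2)\ge\delta>0$, which contradicts $\theta_1\le\theta_2$. ∎

### Proof of Proposition 1

Group $h=\{h_1,h_2\}$ has click-through rates $(2,1,0)$ and values $(4,s)$. Group $\ell=\{\ell_1,\ell_2\}$ has rates $(2,1,1)$ and values $(t,1)$. All quality factors are one, and the scale of the rates is immaterial. The quota gives slot 1 to $h$ and slots 2 and 3 to $\ell$. We use the profiles $(s,t)\in\{(1,5),(2,3),(2,5)\}$.

Consider which groups hold the first two slots. In each case, an assignment either gives the same clicks as one of the following three or is Pareto dominated by one of them.

| Assignment | Slots 1, 2, 3 | Value of $h$ | Value of $\ell$ |
|---|---|---|---|
| $A$ | $\ell_1,h_1,\ell_2$ | $4$ | $2t+1$ |
| $E$ (the quota) | $h_1,\ell_1,\ell_2$ | $8$ | $t+1$ |
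| $B$ | $h_1,h_2,\ell_1$ | $8+s$ | $t$ |

The lottery $\theta B+(1-\theta)A$ respects both shares exactly when
$$\frac4{4+s}\le\theta\le\frac t{t+1}.$$
At all three profiles $st>4$, so this interval has an interior point, and the corresponding lottery strictly dominates $E$. A group Pareto optimal allocation is therefore a lottery over $A$ and $B$.

Let $\theta(s,t)$ be the probability that the mechanism gives to $B$. Bidder $h_2$ gets $\theta$ clicks, and bidder $\ell_1$ gets $2-\theta$ clicks. Monotonicity for these two bidders yields
$$\frac45\le\theta(1,5)\le\theta(2,5)\le\theta(2,3)\le\frac34,$$
which is a contradiction. ∎
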